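\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\title{Rearranging inhomogeneous consensus processes with positive diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
In a backward product of row-stochastic matrices with positive
diagonals, the inessential agents may oscillate forever. We ask how
much of this motion can be removed by changing only the order of the
factors.

Every finite family of $n\times n$ row-stochastic matrices with
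diagonal entries at least $\alpha$ has an order whose periodic
repetition leaves an oscillation of at most $C(n,\alpha)$ times the
diameter of the family. The constant depends neither on the number
of matrices nor on their smallest positive entry, and the linear
dependence on the diameter is optimal. This is a multiplicative
counterpart of the Steinitz lemma, although balancing the partial
sums is not enough to achieve it.

We also show that every sequence of row-stochastic matrices which
tends to a matrix with positive diagonal has a rearrangement with
convergent product. We characterize the sets of cluster points with
positive diagonals which guarantee the same.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ persons holds a real number as an opinion
and repeatedly replaces it by a weighted mean of the opinions in the
group \cite{DeGroot}. The weights may differ from one meeting to the
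next, but everybody keeps some weight on their own opinion. Lorenz
\cite{Lorenz} showed that the persons then split into essential
classes and inessential persons. Under a condition on the smallest
positive weights, each essential class reaches an internal consensus.
The inessential persons may keep moving between the values of these
classes, and his limit theorem leaves their block marked as not
converging.

Suppose now that all the meetings have to take place, but that we may
schedule them. Can we bring the inessential persons to rest?

Work on products of stochastic matrices usually takes the order as
given \cite{Lorenz,Touri}, or asks for convergence of all products
from a set \cite{Daubechies,Ofir}. Randomly scheduled meetings with
stubborn agents are known to produce lasting fluctuations
\cite{Acemoglu}, which can be filtered out afterwards by taking time
averages \cite{Ravazzi}.

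For sums, the choice of a good order is a classical subject. The
Steinitz lemma \cite{Steinitz,Grinberg} orders short vectors with sum
zero so that all partial sums are short, however many vectors there
are. For products, it is known that well mixed small factors follow
the evolution generated by their mean over a bounded time horizon
\cite{Anshelevich}. Balanced orders are also used to speed up
incremental gradient methods \cite{Lu}. But a comparison with the
mean cannot answer our question. Errors of second order accumulate,
and nothing bounds from below the contraction that works against
them. We will see that a balanced order may oscillate widely, and
that all orders may stay far from the equilibrium of the mean matrix.

We prove that a bound of Steinitz type holds nevertheless. The
oscillation can be made as small as a constant times the largest
distance between two of the matrices, with a constant that depends
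only on the number of persons and on their self-confidence. We know
of no earlier bound, even a nonlinear one, that is uniform in this
sense and tends to zero with that distance. For convergent infinite
sequences the oscillation can be removed completely.

\section{Rearranged Consensus Processes}

All matrices are $n\times n$ with $n\geq2$, and \emph{stochastic}
means row-stochastic. We use the row-sum norm
$\|A\|:=\max_i\sum_j|a_{ij}|$. It is submultiplicative and equals one
on stochastic matrices. As in \cite{Lorenz}, a sequence
$A(0),A(1),\dots$ of stochastic matrices has the \emph{backward
accumulations} $A(t,0):=A(t-1)\cdots A(0)$ and defines the process
$x(t)=A(t,0)x(0)$. An \emph{essential class} of a nonnegative matrix
is a strongly connected component of its graph which no edge leaves.

For a stochastic matrix $W$ put
\[
W^\infty:=\lim_{k\to\infty}\tfrac1k(I+W+\dots+W^{k-1}).
\]
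The eigenvalue $1$ of $W$ is semisimple, and the stochastic matrix
$W^\infty$ is its spectral projection. The rank $r(W)$ of $W^\infty$
is the number of essential classes of $W$. We call $W$
\emph{aperiodic} if it has no other eigenvalue of modulus one. Then
$W^k\to W^\infty$.

A \emph{family} $\F$ is a nonempty finite collection of stochastic
matrices, with repetitions allowed. Its \emph{mean} is the arithmetic
mean of its members, and
$\diam\F:=\max_{A,A'\in\F}\|A-A'\|$.

A \emph{word} is a nonempty finite list $(A_1,\dots,A_N)$ of
stochastic matrices. Its \emph{partial products} are
$P_j:=A_j\cdots A_1$ for $1\leq j\leq N$, its \emph{product} is
$P:=P_N$, and its \emph{amplitude} is
\[
\max_{1\leq j\leq N}\|P_jP^\infty-P^\infty\|.
\]
Suppose that the diagonals are positive and that we repeat the word
periodically. Then $A(kN+j,0)\to P_jP^\infty$ as $k\to\infty$. So the
set of cluster points of $A(t,0)$ has a diameter between the
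amplitude and twice the amplitude. The rows of $P_jP^\infty$ which
belong to essential classes of $P$ do not depend on $j$. The
amplitude therefore measures the lasting motion of the inessential
persons.

We write $h(\F)$ for the smallest amplitude of a word that uses each
member of $\F$ exactly once.

Section \ref{sec:diag} collects estimates for the powers of a single
matrix, and section \ref{sec:steinitz} shows what one application of
the Steinitz lemma achieves. We bound $h(\F)$ in section
\ref{sec:amp} and turn to infinite sequences in section
\ref{sec:conv}. Section \ref{sec:disc} discusses the sharpness of the
bound.

\section{The positive diagonal}\label{sec:diag}

By Gershgorin's theorem a stochastic matrix with positive diagonal is
aperiodic. Long products lose any lower bound on the diagonal, so
aperiodicity is the property that we will carry along.

We use two known results. The first is due to Dmitriev and Dynkin
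\cite{Dmitriev}, see also \cite{Kellogg}. Every eigenvalue $\lambda$
of a stochastic matrix satisfies
$|\im\lambda|\leq(1-\re\lambda)\cot(\pi/n)$. Since
$\sin(\pi/n)\geq2/n$, this gives
\begin{equation}\label{eq:sector}
|1-\lambda|\leq\tfrac n2\,(1-\re\lambda).
\end{equation}
The second is part of the matrix forest theorem \cite{Chebotarev}.
If $W$ is stochastic and $L:=I-W$, then every entry of the adjugate
$\adj(sI+L)$ is a polynomial in $s$ with nonnegative coefficients.

\begin{proposition}\label{prop:calc}
Let $W$ be stochastic and $0<\theta\leq\frac12$. Let $D$ be the union
of the closed discs $|z-\lambda|\leq\theta|1-\lambda|$ over all
eigenvalues $\lambda\neq1$ of $W$. If $f$ is holomorphic in a
neighborhood of $D\cup\{1\}$, then
\[
\|f(W)\|\leq|f(1)|+n(3/\theta)^n\max_{D}|f|,
\]
where the maximum is zero if $D$ is empty.
\end{proposition}

\begin{proof}
Put $L:=I-W$. For $s>0$ we have $(sI+L)\one=s\one$, so every row of
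$\adj(sI+L)$ sums to $\det(sI+L)/s$. As the coefficients are
nonnegative, $\|\adj(sI+L)\|\leq\det(|s|I+L)/|s|$ for all complex
$s\neq0$. With $s=z-1$ we get
\[
\|(zI-W)^{-1}\|\leq\frac1{|z-1|}
\prod_{\lambda}\frac{|z-1|+|1-\lambda|}{|z-\lambda|},
\]
where the product runs over all $n$ eigenvalues.

On the boundary $\partial D$ we have
$|z-\lambda|\geq\theta|1-\lambda|$ for every $\lambda$. So each
factor is at most $1+2/\theta\leq3/\theta$. The boundary lies on at
most $n$ circles, and on each of them $|z-1|$ is at least the radius.
The claim follows from
\[
f(W)=f(1)W^\infty+\frac1{2\pi i}\int_{\partial D}f(z)(zI-W)^{-1}dz.
\qedhere
\]
\end{proof}

For $K\geq1$ let $S_K:=\{z\in\mathbb C:|1-z|\leq K(1-|z|)\}$. This
set is closed and meets the unit circle only in $1$. It contains all
powers of its elements, because
$|1-z^j|\leq|1-z|(1+|z|+\dots+|z|^{j-1})$. Estimates like the next
ones are familiar from the theory of Ritt operators, see for example
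\cite{Vitse}.

\begin{proposition}\label{prop:powers}
Let $G$ be stochastic and aperiodic. There are constants $K,V\geq1$
such that every stochastic $B$ close enough to $G$ has its spectrum
in $S_K$ and satisfies
\begin{enumerate}
\item[(a)] $\sum_{k\geq0}\|B^{k+1}-B^k\|\leq V$,
\item[(b)] $\|B^{m+1}-B^m\|\leq V/m$ for $m\geq1$,
\item[(c)] $\|B^jX-X\|\leq V\|B^mX-X\|$ for $1\leq j\leq m$ and all
matrices $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
If an eigenvalue of $B$ satisfies $|1-\lambda|\leq2/n$, then
(\ref{eq:sector}) gives
\[
2(1-|\lambda|)\geq1-|\lambda|^2
=2(1-\re\lambda)-|1-\lambda|^2\geq\tfrac2n|1-\lambda|.
\]
So $\lambda\in S_n$. For $B$ near $G$ the other eigenvalues stay away
from the unit circle, by continuity of the spectrum. This gives $K$.

We apply proposition \ref{prop:calc} with $\theta=1/(2K)$. In the
disc around $\lambda$ we have $|z|\leq(1+|\lambda|)/2<1$ and
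$|1-z|\leq\frac32|1-\lambda|$. In particular $D\subset S_{3K}$.

For (a) take $f(z)=z^k(1-z)$ and use that for each eigenvalue
$\lambda\neq1$
\[
\sum_{k\geq0}\tfrac32|1-\lambda|\Big(\frac{1+|\lambda|}2\Big)^k\leq3K.
\]
For (b) use $|z^m(1-z)|\leq3K|z|^m(1-|z|)\leq3K/m$ on $D$. For (c)
take $f(z)=(1-z^j)/(1-z^m)$. Then $f(1)=j/m\leq1$, and on $D$ we have
$|f(z)|\leq3K(1-|z|^j)/(1-|z|^m)\leq3K$. Now (c) follows from
$I-B^j=f(B)(I-B^m)$.
\end{proof}

\section{The Steinitz lemma}\label{sec:steinitz}

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov
\cite{Grinberg}. In a real normed space of dimension $d$, finitely
many vectors of norm at most $\eps$ and with sum zero can be ordered
so that all partial sums have norm at most $d\eps$.

We will apply it to the deviations of the matrices from their mean.
This controls the products for a limited time.

\begin{proposition}\label{prop:track}
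Let $B,A_1,\dots,A_l$ be stochastic and let $B$ satisfy (a). Suppose
that $\|\sum_{i\leq k}(A_i-B)\|\leq\eta$ for all $k\leq l$, and that
$l\eta\leq\frac14$. Then for all $k\leq l$
\[
\|A_k\cdots A_1-B^k\|\leq(2+4V)\eta.
\]
\end{proposition}

\begin{proof}
Put $P_0:=I$, $P_k:=A_k\cdots A_1$, $Z_k:=\sum_{i\leq k}(A_i-B)$ and
$d:=\max_{k\leq l}\|P_k-B^k\|$. Summation by parts gives
\begin{align*}
P_k-B^k&=\sum_{i=1}^kB^{k-i}(A_i-B)P_{i-1}\\
&=Z_kP_{k-1}+\sum_{i=1}^{k-1}(B^{k-i}-B^{k-i-1})Z_iP_{i-1}
-\sum_{i=1}^{k-1}B^{k-i-1}Z_i(P_i-P_{i-1}).
\end{align*}
We have $\sum_{i<k}\|P_i-P_{i-1}\|\leq V+2ld$. Hence
$d\leq\eta(1+2V+2ld)\leq(1+2V)\eta+d/2$.
\end{proof}

To reach longer times we treat products as new matrices and order
them again. It is convenient to do this asymptotically. Fix positive
numbers $\eps_\nu\to0$. In the rest of this section and in
proposition \ref{prop:main}, families depend on an index $\nu$, which
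we suppress. A term $O(\eps)$ is bounded in norm by a constant times
$\eps_\nu$ for all large $\nu$. The constant depends neither on $\nu$
nor on the member, word or product under consideration.

We call $\F$ \emph{admissible with limit $G$} if $\diam\F=O(\eps)$
and the means converge to an aperiodic matrix $G$.

A \emph{coarsening} of $\F$ arises by distributing its members into
words, each member being used exactly once, and taking the family
$\F'$ of the products of these words. It is \emph{tame} if there is a
constant $C$ such that for all large $\nu$
\begin{equation}\label{eq:tame}
\|UX-X\|\leq C(\eps+\|WX-X\|)
\end{equation}
whenever $W$ is the product of one of the words, $U$ is a partial
product of the same word, and $X$ is stochastic.

\begin{proposition}\label{prop:tame}
If $\F'$ is a tame coarsening of $\F$ and $h(\F')=O(\eps)$, then
$h(\F)=O(\eps)$.
\end{proposition}

\begin{proof}
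Let $W_1,\dots,W_q$ be an optimal order of $\F'$, with product $P$.
Concatenating the corresponding words gives an order of $\F$ with the
same product. Put $X_0:=P^\infty$ and $X_k:=W_kX_{k-1}$. Then
$\|X_k-X_0\|\leq h(\F')$ for all $k$. If $U$ is a partial product of
the $k$-th word, (\ref{eq:tame}) gives
\[
\|UX_{k-1}-X_0\|\leq C(\eps+2h(\F'))+h(\F').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:average}
Let $\F$ be admissible with mean $B$. Along a subsequence, $\F$ has a
tame coarsening $\F'$ of one of the following kinds.
\begin{enumerate}
\item[(i)] $\F'$ has only one member.
\item[(ii)] $\F'$ is admissible, and there are positive integers
$m=m_\nu$ with $1/m=O(\eps)$ such that every member of $\F'$ is
$B^m+O(\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Proposition \ref{prop:powers} applies to $B$ for all large $\nu$.
Order the $N$ members of $\F$ by the Steinitz lemma, applied to the
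matrices $A-B$. The sum of $A-B$ over any block of consecutive
members then has norm at most $2n^2\diam\F$. This is at most
$\eta:=c_0\eps$ for a constant $c_0>0$.

Put $M:=\lfloor1/(4\eta)\rfloor$, $q:=\lceil N/M\rceil$ and
$m:=\lfloor N/q\rfloor$. Cut the order into $q$ consecutive words of
lengths $m$ or $\lceil N/q\rceil$. These lengths are at most $M$. By
proposition \ref{prop:track} the $j$-th partial product of each word
is $B^j+O(\eps)$. Together with (c) this shows that the coarsening is
tame.

If $q=1$ for infinitely many $\nu$, we have (i). Otherwise $N/q>M/2$
for large $\nu$, so $1/m=O(\eps)$. By (b) all members of $\F'$ are
$B^m+O(\eps)$. Along a subsequence $B^m$ converges. Its limit has
spectrum in $S_K$ and is therefore aperiodic. This is (ii).
\end{proof}

\section{The amplitude}\label{sec:amp}

Each use of proposition \ref{prop:average} costs a constant factor.
If we simply repeated it until one matrix is left, the bound would
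depend on the size of the family. We show instead that three
coarsenings suffice to finish or to lower the number of essential
classes of the limit.

The passage from one time scale to the next resembles the
hierarchical aggregation of perturbed Markov chains \cite{Coderch}.
Here, however, the next time scale depends on the order chosen so
far, and we have to find it by a stopping rule. The reason why this
works is that slow motions of stochastic matrices cannot cancel in
the mean, since they all lower the trace.

\begin{proposition}\label{prop:main}
If $\F$ is admissible, then $h(\F)=O(\eps)$ along a subsequence.
\end{proposition}

\begin{proof}
Let $G$ be the limit. We use induction on $r:=r(G)$ and pass to
subsequences freely. Call a family \emph{final} if it has only one
member, or if it is admissible with a limit $G'$ such that $r(G')<r$.
In the first case $h=0$. In the second case, which cannot occur for
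$r=1$, the induction hypothesis applies. By proposition
\ref{prop:tame} it suffices to reach a final family by at most three
tame coarsenings.

Put $E:=G^\infty$. Let $B$ be the mean of $\F$, and let $\Pi$ be the
spectral projection of $B$ for the $r$ eigenvalues that tend to $1$.
Then $\Pi$ has rank $r$ and $\Pi\to E$. It need not be stochastic.

\emph{Step 1: Removing the fast directions.} Let $\F_1$ be the
coarsening from proposition \ref{prop:average}, and suppose that it
is not final. Its members are $B^m+O(\eps)$ with $1/m=O(\eps)$.

The matrices $B(I-\Pi)$ tend to $G-E$, whose spectral radius is less
than one. So a fixed power of them has norm at most $\frac12$ for
large $\nu$. Hence $B^m(I-\Pi)=(I-\Pi)B^m$ is exponentially small in
$m$, and in particular it is $O(\eps)$. It follows that
\begin{equation}\label{eq:split}
(I-\Pi)W=O(\eps),\qquad W(I-\Pi)=O(\eps)
\end{equation}
for $W\in\F_1$. Stochastic matrices have norm one, so
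(\ref{eq:split}) holds with the same constants for all nonempty
products of members of $\F_1$. Thus it also holds on the convex hull
$\mathcal W$ of these products.

The limit $G_1$ of $\F_1$ satisfies $G_1=EG_1=G_1E$ by
(\ref{eq:split}). So its fixed vectors lie in the range of $E$. They
fill this range because $\F_1$ is not final. Therefore $G_1=G_1E=E$.

\emph{Step 2: The trace measures the slow motion.} Every matrix $Y$
in a small ball around $E$ has $r$ eigenvalues within $\frac1{10}$ of
$1$, and the others within $\frac1{10}$ of $0$. The spectral
projection $R(Y)$ for the first group is the integral of the
resolvent over $|z-1|=\frac12$. So it is Lipschitz in $Y$ if the ball
is small enough. For stochastic $W$ in the ball put
\[
\mu(W):=\sum_{|\lambda-1|<1/2}(1-\re\lambda)=r-\tr(WR(W))\geq0,
\]
where the sum runs over the eigenvalues of $W$.

Apply proposition \ref{prop:calc} with $\theta=\frac14$ to the
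function that equals $z-1$ for $\re z>\frac12$ and $0$ for
$\re z<\frac12$. With (\ref{eq:sector}) we get a constant $c_1$,
depending only on $n$, such that
\begin{equation}\label{eq:slow}
\|(W-I)R(W)\|\leq c_1\mu(W).
\end{equation}

Choose $\delta>0$ so small that, for large $\nu$, both $W$ and
$\Pi W\Pi$ lie in the ball whenever $\|W-E\|\leq\delta$. The matrix
$\Pi W\Pi$ vanishes on the kernel of $\Pi$ and maps the
$r$-dimensional range of $\Pi$ into itself. Hence $R(\Pi W\Pi)=\Pi$.
If also $W\in\mathcal W$, then $W=\Pi W\Pi+O(\eps)$ by
(\ref{eq:split}). This gives
\[
R(W)=\Pi+O(\eps),\qquad WR(W)=W+O(\eps).
\]
We insert these into the definition of $\mu$ and into
(\ref{eq:slow}). We obtain a constant $c>0$ such that, for large
$\nu$ and all $W\in\mathcal W$ with $\|W-E\|\leq\delta$,
\begin{align}
|\mu(W)-(r-\tr W)|&\leq c\eps,\label{eq:trace}\\
\|W-\Pi\|&\leq c(\mu(W)+\eps).\label{eq:dist}
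\end{align}

\emph{Step 3: Waiting for the next time scale.} We construct a tame
coarsening $\F_2$ of $\F_1$. Either it has one member, or it is
admissible with limit $E$ and its mean $B_2$ satisfies
\begin{equation}\label{eq:goal}
\mu(B_2)\geq\eps.
\end{equation}

Let $B_1$ be the mean of $\F_1$. If $\mu(B_1)\geq\eps$ for infinitely
many $\nu$, take $\F_2:=\F_1$. Otherwise $B_1=\Pi+O(\eps)$ by
(\ref{eq:dist}), and so every member of $\F_1$ is $\Pi+O(\eps)$.

In this case put $T:=c(4c+3)$. Read the members of $\F_1$ in any
order, and end the current word as soon as its product $W$ satisfies
$\|W-\Pi\|>T\eps$. The last word may end without reaching this
threshold. If $A\in\F_1$ and $\|U-\Pi\|\leq T\eps$, then
\[
AU-\Pi=A(U-\Pi)+(A-\Pi)\Pi=O(\eps).
\]
So all partial products of all words are $\Pi+O(\eps)$, however long
the words are. The resulting coarsening $\F_2$ is therefore tame, and
it is admissible with limit $E$. Its members and its mean lie in
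$\mathcal W$, and they are within $\delta$ of $E$ for large $\nu$.

Suppose that there are at least two words. Then at least half of them
have reached the threshold. By (\ref{eq:dist}) their products satisfy
$\mu(W)\geq(4c+2)\eps$. So the average of $\mu$ over $\F_2$ is at
least $(2c+1)\eps$. Now apply (\ref{eq:trace}) to the members and to
their mean. Since the trace is linear, we get
$\mu(B_2)\geq(2c+1)\eps-2c\eps$, which is (\ref{eq:goal}).

\emph{Step 4: Losing an essential class.} Suppose that $\F_2$ is not
final. Apply proposition \ref{prop:average} to it and get $\F_3$. If
$\F_3$ has one member, we are done. Otherwise it is admissible with
limit $G_3=\lim B_2^{m}$, for new integers $m\geq c_2/\eps$ and a
constant $c_2>0$.

The $n-r$ small eigenvalues of $B_2$ contribute zeros to the spectrum
of $G_3$. By (\ref{eq:goal}) one of the other $r$ eigenvalues has
$|1-\lambda|\geq\eps/n$. It lies in a fixed set $S_K$ by proposition
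\ref{prop:powers}, so
\[
|\lambda|^m\leq\Big(1-\frac{\eps}{nK}\Big)^m\leq e^{-c_2/(nK)}<1.
\]
Thus $r(G_3)<r$, and $\F_3$ is final.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $n$ and every $\alpha>0$ there is a constant $C(n,\alpha)$
such that every finite family $\F$ of $n\times n$ stochastic matrices
with diagonal entries at least $\alpha$ satisfies
\[
h(\F)\leq C(n,\alpha)\diam\F.
\]
\end{theorem}

\begin{proof}
Otherwise there are such families with $h(\F_\nu)>\nu\diam\F_\nu$ for
$\nu=1,2,\dots$. Put $\eps_\nu:=h(\F_\nu)/\nu$. Then
$\diam\F_\nu<\eps_\nu\leq2/\nu$. Along a subsequence the means
converge to a matrix with diagonal entries at least $\alpha$, which
is aperiodic. This subsequence is admissible, but
$h(\F_\nu)/\eps_\nu\to\infty$. That contradicts proposition
\ref{prop:main}.
\end{proof}

For example, suppose that in each meeting every person gives a total
weight of at most $\eps\leq\frac12$ to the others. Then the diameter
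is at most $2\eps$. However many meetings there are, and whoever
listens to whom in them, one fixed schedule keeps every opinion in
the long run within $2C(n,\frac12)\,\eps\max_i|x_i(0)|$ of a constant
value. The schedule does not depend on the initial opinions.

\section{Convergence}\label{sec:conv}

We now consider infinite sequences. A \emph{convergent order} of
$(A(t))_{t\in\N}$ is a permutation $\sigma$ of $\N$ for which
$A(\sigma(t))\cdots A(\sigma(0))$ converges. Here we have a freedom
that was missing above, because we may surround each matrix with as
many later ones as we like.

We use two observations. First, if $X$ is the limit in a convergent
order, then $A(t)X-X\to0$. So $AX=X$ for every cluster point $A$ of
the sequence.

Second, distribute the sequence into words with products
$W_1,W_2,\dots$, and suppose that $(W_k)$ has a convergent order with
limit $X$. Suppose also that $UX-X\to0$ as $k\to\infty$, uniformly
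over the partial products $U$ of the $k$-th word. Then concatenating
the words gives a convergent order of the original sequence, because
$\|UY-X\|\leq\|Y-X\|+\|UX-X\|$ for every $Y$.

\begin{proposition}\label{prop:infinite}
Suppose that a sequence of stochastic matrices has an aperiodic
cluster point $G$, and that $AG^\infty=G^\infty$ for all its cluster
points $A$. Then it has a convergent order.
\end{proposition}

\begin{proof}
We use induction on $r(G)$. Put $E:=G^\infty$, so that $A(t)E\to E$.

For $k=1,2,\dots$ we form a word as follows. Let $C_k$ be the first
member of the sequence not used so far. Choose $l\geq1$ with
$\|G^l-E\|\leq2^{-k}$, and choose $2l$ further unused members within
$2^{-k}/l$ of $G$. Put $l$ of them before $C_k$ and $l$ after it. The
product $W_k$ of this word satisfies
\begin{equation}\label{eq:close}
\|W_k-V_k\|\leq4\cdot2^{-k},\qquad\text{where } V_k:=EC_kE\to E.
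\end{equation}
Its partial products satisfy
$\|UE-E\|\leq2\cdot2^{-k}+\|C_kE-E\|\to0$. The limit $X$ in any
convergent order of $(W_k)$ has $EX=X$. By the second observation it
is thus enough to find a convergent order of $(W_k)$.

Put $d_k:=\|V_k-E\|$. Suppose first that $\sum d_k<\infty$. Then
$\sum\|W_k-E\|<\infty$, and $X_k:=W_k\cdots W_1$ converges because
\[
X_k-X_{k-1}=(W_k-E)X_{k-1}+(E-I)(W_{k-1}-E)X_{k-2}.
\]

Now let $\sum d_k=\infty$. As in the rearrangement theory of vector
series \cite{Steinitz}, we select a direction of divergence. For
$d_k>0$ put $Q_k:=(V_k-E)/d_k$. By compactness there is a matrix $Q$
of norm one such that, for each neighborhood of $Q$, the $d_k$ with
$Q_k$ in that neighborhood have infinite sum. We have $Q_k=EQ_kE$ and
$Q=EQE$.

Choose disjoint finite sets $J_1,J_2,\dots$ of indices such that
\[
k\geq j,\quad d_k\leq\tfrac1j,\quad\|Q_k-Q\|\leq\tfrac1j
\quad\text{for }k\in J_j,\qquad
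1\leq\sum_{k\in J_j}d_k\leq1+\tfrac1j.
\]
Form a word from the $W_k$ with $k\in J_j$, in any order. We have
$V_k=(I+d_kQ_k)E$ and $\|I+d_kQ_k-e^{d_kQ}\|\leq2d_k/j$. By
telescoping and (\ref{eq:close}), the partial products of this word
are $e^{sQ}E+o(1)$ with $0\leq s\leq2$, uniformly as $j\to\infty$.
The full products tend to $G':=e^QE$, which is therefore stochastic.

On the range of $E$, the eigenvalues of $Q_k$ have the form
$(\lambda-1)/d_k$ with $\lambda$ an eigenvalue of $V_k$. By
(\ref{eq:sector}) and continuity, each eigenvalue $\zeta$ of $Q$ on
this range satisfies $|\zeta|\leq-\frac n2\re\zeta$. So it is zero or
has negative real part. Hence $G'$ is aperiodic, and its fixed vectors
lie in the range of $E$ and in the generalized kernel of $Q$. On this
generalized kernel, $e^Q-I$ is an invertible map times $Q$. Thus the
fixed vectors of $G'$ are exactly those with $Ex=x$ and $Qx=0$. Since
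$QE=Q\neq0$, we get $r(G')<r(G)$. In particular this case cannot
occur for $r(G)=1$.

The products of the new words, together with the remaining $W_k$,
form a sequence whose cluster points are $G'$ and possibly $E$. Both
fix the fixed vectors of $G'$. By induction this sequence has a
convergent order. Its limit satisfies $G'X=X$, and hence
$e^{sQ}EX=X$ for all $s$. The second observation now gives a
convergent order of $(W_k)$.
\end{proof}

For a set $\Lc$ of stochastic matrices, let $g(\Lc)$ be the number of
essential classes of their joint pattern. In this pattern an entry is
positive if it is positive in some member of $\Lc$.

\begin{theorem}\label{thm:infinite}
Let $\Lc$ be a nonempty compact set of stochastic matrices with
positive diagonals. The following are equivalent.
\begin{enumerate}
\item[(i)] Every sequence of stochastic matrices whose set of cluster
points is $\Lc$ has a convergent order.
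\item[(ii)] The space $\{x:Ax=x\text{ for all }A\in\Lc\}$ has
dimension $g(\Lc)$.
\end{enumerate}
In particular, every sequence of stochastic matrices that tends to a
matrix with positive diagonal has a convergent order.
\end{theorem}

\begin{proof}
Choose $G_1,\dots,G_p\in\Lc$ which together cover the joint pattern,
and put $G:=G_p\cdots G_1$. The diagonals are positive, so $G$ is
aperiodic and has the same essential classes as the joint pattern.
The space in (ii) is contained in the fixed space of $G$, which has
dimension $g(\Lc)$.

If (ii) holds, the two spaces are equal. Take a sequence as in (i).
Choose disjoint words from it which converge letter by letter to
$(G_1,\dots,G_p)$, and regard the other members as words of length
one. Proposition \ref{prop:infinite} applies to the products of these
words. The resulting limit $X$ is fixed by $G$, and hence by all of
$\Lc$. The second observation gives (i).

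Conversely, apply (i) to a sequence that runs infinitely often
through each point of a countable dense subset of $\Lc$. The limit
$X$ is fixed by all of $\Lc$. Each row of $X$ that belongs to an
essential class of the joint pattern is supported in that class. So
$X$ has rank at least $g(\Lc)$, and (ii) follows.

Finally, (ii) holds when $\Lc$ has a single element.
\end{proof}

Lorenz \cite{Lorenz} points out that matrices with a common
Gantmacher form may have different eigenspaces for the eigenvalue
$1$. If the members of $\Lc$ have a common Gantmacher form, (ii) says
precisely that their eigenspaces agree. The eigenspaces of the $A(t)$
themselves need not converge.

\section{Discussion on the bound
$h(\F)\leq C(n,\alpha)\diam\F$}\label{sec:disc}

We call a person \emph{stubborn} if their diagonal entry is one in
every matrix.

\subparagraph{The linear order and the number of persons}
Let $g=n-1\geq2$ persons be stubborn. For $k=1,\dots,g$ let $A_k$ be
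the matrix in which the last person gives weight $\eps$ to person $k$
and keeps the rest. This family has diameter $2\eps$, and by symmetry
all its orders have the same amplitude.

In the order $A_1,\dots,A_g$ the last row of $P^\infty$ gives person
$j$ the weight $\eps(1-\eps)^{g-j}/(1-(1-\eps)^g)$, which tends to
$1/g$ as $\eps\to0$. The first $k$ meetings multiply the weights with
$j>k$ by $(1-\eps)^k$. So the amplitude is at least
$(2+o(1))\,\eps\,k(g-k)/g$. With $k=\lfloor g/2\rfloor$ we see that
the linear order in theorem \ref{thm:finite} cannot be improved, and
that $C(n,\alpha)\geq(n-2)/4$ for all $\alpha<1$.

\subparagraph{The lower bound on the diagonal}
Take two stubborn persons with opinions $0$ and $1$, and two others
with opinions $u$ and $v$. For $0<\alpha\leq\frac12$ and
$c\in\{0,1\}$ let $A_c$ act by
\[
u'=\alpha u+(1-2\alpha)v+\alpha c,\qquad
v'=\alpha v+(1-2\alpha)u+\alpha(1-c).
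\]
The family $\{A_0,A_1\}$ has diameter $2\alpha$. When the two
matrices alternate, $u+v$ tends to $1$. The difference obeys
$u'-v'=(3\alpha-1)(u-v)+\alpha(2c-1)$, so in the limit it alternates
between $\pm\frac13$. Thus $u$ alternates between $\frac13$ and
$\frac23$, the amplitude is $\frac23$, and
$C(4,\alpha)\geq1/(3\alpha)$. Positive diagonals without a common
lower bound are not enough.

\subparagraph{Balanced orders}
Keep the two stubborn persons, and let $0<\eps<\frac12$. Define
matrices $T_0$, $T_1$ and $H$ by
\begin{align*}
T_c:&\quad u'=u, & v'&=\tfrac12v+(\tfrac12-\eps)u+\eps c,\\
H:&\quad u'=(1-\eps)u+\eps v, & v'&=\tfrac12v+\tfrac12u.
\end{align*}
The diagonal entries are at least $\frac12$ and the diameter is
$2\eps$. Under $T_c$ the difference $d=v-u$ becomes $d/2+\eps(c-u)$.

At a fixed point of the word $(T_0,T_1,H)$, the matrix $H$ must leave
$u$ unchanged. So $d=0$ just before $H$, and hence also just after
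it. This gives $-\eps u/2+\eps(1-u)=0$, that is $u=\frac23$. In the
same way the word $(T_1,T_0,H)$ leads to $u=\frac13$. The mean matrix
has its equilibrium at $u=\frac12$ by symmetry. So no order of these
three matrices settles near that equilibrium, however small $\eps$
is.

Now consider the word made of $L$ copies of $(T_0,T_1,H)$ followed by
$L$ copies of $(T_1,T_0,H)$. The deviations from the mean have partial
sums of norm at most $2\eps$, so the order satisfies the conclusion
of the Steinitz lemma. But for large $L$ the opinion $u$ travels back
and forth between values close to $\frac13$ and $\frac23$. This is
why the products have to be ordered again in section \ref{sec:amp}.

\section{Conclusion}

When the confidence matrices are close to each other and
self-confidence is bounded from below, a large oscillation of the
inessential persons can always be avoided by a change of order. For a
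finite family, a suitable periodic order reduces it to a constant
times the diameter. For a sequence that tends to a matrix with
positive diagonal, a suitable order removes it completely. Neither
result needs a condition on the smallest positive entries or on the
intercommunication intervals.

Our proof of theorem \ref{thm:finite} uses compactness and gives no
explicit value for $C(n,\alpha)$. The additive Steinitz constant is
at most the dimension. We do not know whether $C(n,\alpha)$ is
bounded by a polynomial in $n$ and $1/\alpha$.

\end{document}
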